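# Safe Policy Improvement against Unrecorded Harms in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Policy Improvement (SPI) trains a policy from logged data and guarantees that its return is not much below that of a baseline. This says nothing about damage that the reward omits, or that is too rare to appear in the logs. We study a different requirement. For a chosen $C\ge1$, every nonnegative cost of the state-action pair, however large and even if never observed, must have expectation at most $C$ times its expectation under the baseline.

We consider finite episodic MDPs with total reward in $[0,1]$ and $n$ episodes collected by a known baseline. We give a polynomial-time algorithm that outputs a mixture of policies. With high probability, the mixture meets the requirement with no additive error, and its return is within $\widetilde O(\sqrt{\nu C|\mathcal X||\mathcal A|/n})$ of the best policy that meets it. Here $\nu=1$ for finite horizons with time-indexed states, and $\nu\le1/(1-\gamma)$ under discounting.

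For finite horizons, $C\ge2$ and at least three actions, this rate is minimax optimal up to logarithms. With three actions it cannot be improved even by ignoring the requirement. We also prove a converse: a safe learner that nearly uses up the factor $C$ on some pair must nearly copy the baseline in any unseen state to which that pair might lead.

## 1 Introduction

The worst consequences of a policy update are often missing from the data used to train it. A side effect of a treatment may appear years after the study. A failure that occurs once in a billion episodes will not be logged, yet it matters when the policy runs on a large fleet. Irreversible damage is among the motivations that Laroche et al. (2019) give for SPI with Baseline Bootstrapping (SPIBB).

The guarantees of SPI do not cover such damage. They concern bounded signals recorded in the dataset, and either allow an additive loss or test those signals directly (Thomas et al., 2015; Petrik et al., 2016; Laroche et al., 2019). Suppose that a rewarding action has baseline probability $10^{-3}$. Given enough data, SPIBB may play it always, which multiplies any hidden harm of that action by a thousand.

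This paper asks whether a batch algorithm can limit all such harms at once, without knowing what they are. The trained policy must then visit no state-action pair more than $C$ times as often as the baseline does. This includes pairs that the dataset never shows and whose frequency cannot be estimated.

Section 2 shows that this is possible. Baseline bootstrapping obeys a maximum principle, by which a bound on the well-observed pairs extends to all the others. Our algorithm, Replay-SPIBB, enforces the bound on the well-observed pairs by treating their logged counts as a budget. It is near-optimal among all policies that meet the requirement. No coverage assumption or lower bound on visit probabilities is needed.

Section 3 gives the lower bound, shows that bootstrapping is forced by the requirement, and compares the result with trust regions. Section 4 concludes. The appendix contains all the proofs.

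## 2 SPI against Unrecorded Harms

The environment has finite sets $\mathcal X$ of states and $\mathcal A$ of actions. Playing a pair $z=(x,a)$ yields a reward and either a next state or termination, according to an unknown law. Rewards are nonnegative. From every state and under every policy, they sum to at most 1 almost surely. Episodes start at $x_0$. By prepending a state, we assume that $x_0$ has one action and is visited once.

Policies may be randomized and depend on the history. We write $\rho(\pi)$ for the expected return and $d^\pi(z)$ for the expected number of visits to $z$. The baseline $\pi_b$ is a known Markov policy, and $d^b=d^{\pi_b}$. The dataset consists of $n$ independent episodes of $\pi_b$.

We assume a known number $\nu\ge1$ that bounds the expected number of visits to any single state, under any policy and from any state. Two cases are standard.

- **Finite horizon.** The state includes the time step, and $\nu=1$.
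- **Discount $\gamma$, with rewards in $[0,R_{max}]$.** Stop after each step with probability $1-\gamma$. Keep only the reward of the step at which this happens, divided by $R_{max}$. Then $d^\pi$ is the discounted occupancy, $\rho$ is the discounted return in units of $R_{max}/(1-\gamma)$, and $\nu\le1/(1-\gamma)$.

### 2.1 The domination criterion

A *harm* is any function $c:\mathcal X\times\mathcal A\to[0,\infty)$. It is not observed and has no known bound. The inequality
$$\sum_z d^\pi(z)c(z)\le C\sum_z d^b(z)c(z)$$
holds for every harm if and only if
$$d^\pi(z)\le C\,d^b(z)\quad\text{for all }z. \tag{1}$$
We call such a policy *$C$-dominated*. Our benchmark is
$$\rho_C=\max\{\rho(\pi):\pi\text{ is }C\text{-dominated}\}.$$

For example, if the baseline ends in some catastrophe with probability $10^{-9}$, a $C$-dominated policy does so with probability at most $C\cdot10^{-9}$. Domination also limits the effect of a misspecified reward. If the logged and intended mean rewards are $r$ and $r'$, the two returns differ by at most $C\sum_z d^b(z)|r(z)-r'(z)|$.

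The difficulty is that (1) must hold in the true environment. At the baseline, its slack is $(C-1)d^b(z)$, which can be far below $1/n$.

### 2.2 Methodology

The first tool removes the need to estimate rare frequencies.

**Proposition 1 (Maximum principle).** Let $C\ge1$. Suppose that each pair $z=(x,a)$ satisfies at least one of two conditions:

- $d^\pi(z)\le Cd^b(z)$;
- at every visit to $x$, the policy plays $a$ with probability at most $\pi_b(a|x)$.

Then $\pi$ is $C$-dominated.

The second condition is the $\Pi_{\le b}$ constraint of Laroche et al. (2019). We also use their reduction to a semi-MDP, which we now recall.

Let $\mathfrak B$ be a set of *bootstrapped* pairs that excludes the start pair. Let $\mathcal Z$ be its complement, $K=|\mathcal Z|$, and $\mathcal Y$ the set of states that have a pair in $\mathcal Z$. The class $\Pi_b$ contains the policies that, at every visit, play each pair of $\mathfrak B$ with its baseline probability.

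Playing a pair of $\mathcal Z$ is a *decision*. The baseline makes decisions with the rule
$$\mu(a|y)=\frac{\pi_b(a|y)}{\sum_{a':(y,a')\in\mathcal Z}\pi_b(a'|y)}.$$
The *outcome* $(R,y')$ of a decision consists of the reward collected until the next decision and the state where that decision is made. We set $y'=\bot$ if the episode ends first. The law of an outcome is the same for every policy of $\Pi_b$. Cutting the logged episodes before each decision therefore gives a list of outcomes for each $z\in\mathcal Z$.

The second tool builds new episodes from these lists. A *schedule* $F$ gives, for each $(y,a)\in\mathcal Z$, a nondecreasing function $j\mapsto F_y(j,a)$, with $F_y(0,a)=0$ and $\sum_aF_y(j,a)=j$.

A *replay* of $F$ runs $T$ episodes one after another. The $j$-th decision made at $y$, counted across all these episodes, draws action $a$ with probability $F_y(j,a)-F_y(j-1,a)$. It then consumes the next unused outcome of $(y,a)$.

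### 2.3 Replay-SPIBB

Put $L=2\log(10n|\mathcal X||\mathcal A|/\delta)$. For a function $f$ on $\mathcal Z$, write $f(y)=\sum_af(y,a)$. Let $e$ be the indicator of $x_0$.

**Algorithm 1 (Replay-SPIBB).** The inputs are the dataset, $\pi_b$, $C$, $\delta$, $\nu$ and a count threshold $N_\wedge$. Split the dataset into four batches of $m=\lfloor n/4\rfloor$ episodes. If any step runs out of outcomes, return $\pi_b$.

**Step 1: count.** Let $N(z)$ be the counts in batch 1. Bootstrap every pair with $N(z)<N_\wedge$, except the start pair. Set
$$T=\Big\lfloor\frac m{12C}\Big\rfloor,\qquad \varepsilon=\sqrt{\frac{\nu KL}T},\qquad k=\Big\lceil\frac{25\nu L}\varepsilon\Big\rceil.$$
Return $\pi_b$ if $T=0$ or $\varepsilon>1/20$. Otherwise define, on $\mathcal Z$,
$$\widehat\kappa(z)=CT\,N(z)/m,\qquad q(z)=\big((1-4\varepsilon)\widehat\kappa(z)-3k\big)_+.$$

**Step 2: plan.** Estimate the mean rewards $\widehat r$ and transitions $\widehat P$ from the first $n_z=\lceil2\widehat\kappa(z)\rceil$ outcomes of each pair in batch 2. Let $p$ solve the linear program
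$$\widehat v=\max\Big\{\sum_zp(z)\widehat r(z):\ 0\le p\le q,\ \ p(y)\le Te(y)+\sum_zp(z)\widehat P(y|z)\ \ \forall y\Big\}. \tag{2}$$
Put $\sigma_0(a|y)=p(y,a)/p(y)$, or $\sigma_0(\cdot|y)=\mu(\cdot|y)$ if $p(y)=0$.

**Step 3: rehearse.** On batch 3, replay the schedule
$$\Phi_y(j,a)=\begin{cases}j\,\mu(a|y),&j\le k,\\ k\,\mu(a|y)+(j-k)\,\sigma_0(a|y),&k\le j\le k+p(y),\\ \max\{k\,\mu(a|y)+p(y,a),\ \ell\,\mu(a|y)\},&j\ge k+p(y),\end{cases}$$
where the level $\ell$ makes the sum over $a$ equal to $j$. Let $I(y)$ be the number of decisions made at $y$. Set
$$u(y)=(I(y)-k)_+,\qquad \widehat\sigma(a|y)=\frac{\Phi_y(I(y),a)-k\,\mu(a|y)}{u(y)},$$
with $\widehat\sigma(\cdot|y)=\mu(\cdot|y)$ if $u(y)=0$.

**Step 4: record.** On batch 4, replay the schedule $\Psi$ that uses $\widehat\sigma$ for the first $u(y)$ decisions at $y$ and $\mu$ afterwards. Let $\pi_t\in\Pi_b$ be the policy that follows $\Psi$, with its counters initialized as they stood at the start of replayed episode $t$.

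**Output.** Return the policy $\widehat\pi$ that draws $t$ uniformly from $\{1,\dots,T\}$ at the start of each episode and follows $\pi_t$.

The algorithm solves one linear program with $K$ variables and performs two replays. For a finite horizon, each $\pi_t$ is Markov. It uses $\widehat\sigma$ on a set of states that shrinks with $t$, and the baseline elsewhere. The guarantees concern the mixture $\widehat\pi$, not the individual $\pi_t$.

**Theorem 1 (Safety against all harms).** In the setting of this section, let $C\ge1$, $\delta\in(0,1)$ and $N_\wedge\ge13000\,\nu L$. For every $n$, with probability at least $1-\delta$, the output $\widehat\pi$ is $C$-dominated in the true environment.

**Theorem 2 (Near-optimality).** Under the same assumptions, with probability at least $1-\delta$, the conclusion of Theorem 1 holds together with the following bounds. The hidden constants are absolute.

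(a) For every $C$-dominated $\pi\in\Pi_b$,
$$\rho(\widehat\pi)\ge\rho(\pi)-O\Big(\sqrt{\nu CKL/n}\Big).$$

(b) If $N_\wedge=\lceil13000\,\nu L\rceil$, then
$$\rho(\widehat\pi)\ge\rho_C-O\Big(\sqrt{\nu C|\mathcal X||\mathcal A|L/n}\Big).$$

Taking $\pi=\pi_b$ in (a) gives an SPI guarantee of the usual kind. In that bound, the size of the bootstrapped region enters only through $L$. For finite horizons, the horizon enters both bounds only through the number of states.

Each of the last three steps has a separate role. The plan may exploit noise in $\widehat P$, so its flows cannot be trusted. The rehearsal tries it on fresh data and diverts excess traffic to actions with room left. It also finds the states that receive nearly their full budget, where the policy must revert to the baseline. The last replay makes the true occupancy of the output equal to a sum of conditional expectations of observed counts. That sum can be bounded one pair at a time.

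Fluctuations do not accumulate along the horizon because of the inequality $2\sqrt{\kappa\nu L}\le\varepsilon\kappa+\nu L/\varepsilon$, applied to the budget $\kappa=CTd^b$. The first term is a multiple of the baseline flow and is paid once for the whole MDP. The second is paid once per pair. Each costs $O(\varepsilon T)$ in total reward over the $T$ replayed episodes.

### 2.4 Other related works

Later work on SPIBB sharpens its bounds on the recorded return (Wienhöft et al., 2023; Sharma et al., 2025). The latter also builds a semi-MDP on well-observed states from the logged trajectories. Satija et al. (2021) protect finitely many recorded signals, and Galesloot et al. (2026) add a shield for a specified safety property. These results do not bound unspecified harms.

The idea of bounding a density ratio in order to control every unknown cost comes from quantilizers (Taylor, 2016). Laidlaw et al. (2025) argue for regularizing occupancies rather than action probabilities. Neither gives a batch algorithm that guarantees (1) under unknown dynamics.

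The closest statistical result is that of Zhan et al. (2022, Section 4.3). Under realizability assumptions, they compete with policies whose density ratio is bounded. Their guarantee concerns the return, and does not assert that the output has a bounded ratio on every pair. The same holds for minimax results under single-policy coverage (Rashidinejad et al., 2021; Li et al., 2024).

In constrained MDPs, guarantees of zero violation depend on a Slater margin (Chen et al., 2022), and this dependence is necessary in general (Vaswani et al., 2022). The margin in (1) can be arbitrarily small, and Theorems 1 and 2 do not depend on it.

Replaying queues of logged outcomes is due to Mandel et al. (2016). Our analysis also uses the least action principle for stacks of instructions (Diaconis and Fulton, 1991; Bond and Levine, 2016).

## 3 Theoretical Evaluation

### 3.1 Can any algorithm use less data?

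**Theorem 3 (Lower bound).** Let $C\ge2$ and let $S,B\ge1$ be integers. There is a family of finite-horizon MDPs with $S+1$ states, $2B+1$ actions and a common known baseline, with the following property. If an algorithm is $C$-dominated with probability at least $3/4$ on each member, then on some member
$$\rho_C-\mathbb E\,\rho(\widehat\pi)\ge\tfrac1{40}\min\big\{1,\sqrt{CSB/n}\big\}.$$
For $B=1$, the conclusion holds for every algorithm, dominated or not.

In this range, Theorem 2(b) is therefore optimal for finite horizons up to a factor $O(\sqrt L)$. With three actions, protecting against all harms costs at most this factor in the worst-case rate.

### 3.2 Must the baseline be copied?

Call a state *spare* if it is unreachable and all its actions end the episode with no reward. No finite dataset can rule out a very rare transition to such a state.

**Proposition 2.** Fix $n$, the baseline and an MDP $M$. The guarantees below are assumed to hold in every MDP obtained from $M$ by adding transitions to spare states.

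(a) Suppose that $M$ has one spare state for each pair at its other states. Suppose that an algorithm guarantees, with probability at least $1-\delta$, only that no *state* is visited more than $C$ times as often as under the baseline. Then its output is $C$-dominated in $M$ with probability at least $1-\delta$.

(b) Suppose that an algorithm is $C$-dominated with probability at least $1-\delta$. Fix a pair $z$ with $d^b(z)>0$ and a spare state $x$. Let $\bar\pi$ be the action distribution that the output would use if $z$ led to $x$, averaged over its visits to $z$. Then in $M$, with probability at least $1-\delta$,
$$d^{\widehat\pi}(z)\,\bar\pi(a)\le C\,d^b(z)\,\pi_b(a|x)\quad\text{for all }a.$$

By (a), restricting harms to functions of the state does not let a safe learner exceed $\rho_C$. By (b), if $d^{\widehat\pi}(z)\ge(1-s)Cd^b(z)$, then $\bar\pi$ is within total variation $s$ of $\pi_b(\cdot|x)$. A learner that exhausts its budget must therefore bootstrap, and needs access to the baseline in states absent from the data.

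### 3.3 Would a trust region do as well?

One can obtain (1) without data by bounding the density ratio of whole trajectories, for instance by allowing a factor $C^{1/H}$ at each of $H$ steps. This can lose almost all of the improvement.

**Proposition 3.** For each $H$ and $C\ge2$, there is an MDP with $H$ binary decisions in which $\rho_C-\rho(\pi_b)=1/2$. In this MDP, every policy whose trajectory law is at most $C$ times that of the baseline improves the return by at most $\sqrt{\log C/(2H)}$.

## 4 Conclusion and Future Work

In a tabular MDP with data from a known baseline, one can keep every nonnegative state-action harm within a factor $C$ of its baseline value, with high probability and without observing it. For finite horizons, $C\ge2$ and at least three actions, the return attains the minimax rate up to logarithms.

Several questions remain open. We have not shown that the factor $\nu$ is necessary under discounting, nor found the best dependence on $C-1$ as $C\to1$. We do not know whether a single Markov policy can attain the same rate. The constants are large and unoptimized, and we report no experiments.

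## Appendix A: Theory Complements

### A.1 Notation for the proofs

Let $r$ and $P$ be the true mean reward and transition law of the outcomes. For a decision rule $\sigma$, let $P_\sigma$ be its transition matrix on $\mathcal Y$. For a schedule $F$ and a vector $J$ on $\mathcal Y$, put
$$\big(P^\top F(J)\big)(y')=\sum_{(y,a)\in\mathcal Z}F_y(J(y),a)\,P(y'|y,a).$$
Schedules are extended to $j<0$ by $F_y(j,a)=j\mu(a|y)$.

The true budget is $\kappa(z)=CTd^b(z)$ for $z\in\mathcal Z$. It satisfies $\kappa(y,a)=\mu(a|y)\kappa(y)$ and, as a vector on $\mathcal Y$,
$$\kappa=CTe+P_\mu^\top\kappa. \tag{3}$$
Write $h=\nu L/\varepsilon$. Then $k\ge25h$ and $Kk\le26\,\varepsilon T$.

Expected visit counts are finite, so the powers of $P_\sigma$ tend to zero. Hence
$$0\le w\le P_\sigma^\top w\quad\Longrightarrow\quad w=0. \tag{4}$$
The same holds for Markov policies of the original MDP.

Given batch 1, each later batch can be generated from independent infinite i.i.d. lists of outcomes, one for each $z\in\mathcal Z$. The logged outcomes are initial segments of these lists. We analyze the algorithm on the infinite lists and show that it uses only logged outcomes. On infinite lists, a replay has the law of $T$ episodes in the true environment.

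Each step is analyzed conditionally on the previous ones. We say that a statement holds *w.h.p.* if it holds outside the failure events listed below. Each has conditional probability at most $e^{-L}$. There are fewer than $100(|\mathcal X||\mathcal A|)^2$ of them in the whole proof, so their union has probability at most $\delta$.

If Step 1 returns $\pi_b$, then Theorem 1 is immediate. Theorem 2 also holds, because $\nu CKL/n$ then exceeds an absolute constant. We assume from now on that $T\ge1$ and $\varepsilon\le1/20$.

### A.2 Comparison principles

**Proof of Proposition 1.** Let $d^\pi(x)=\sum_ad^\pi(x,a)$ in the original MDP, and $w(x)=(d^\pi(x)-Cd^b(x))_+$. Under either condition,
$$d^\pi(x,a)-Cd^b(x,a)\le\pi_b(a|x)\,w(x).$$
Subtract $C$ times the flow equation of $d^b$ from that of $d^\pi$. The source term $1-C$ is nonpositive, so $w\le P_{\pi_b}^\top w$, where $P_{\pi_b}$ is the baseline's transition matrix on $\mathcal X$. By (4), $w=0$, and the display gives (1). ∎

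**Lemma 1.** Let $F$ be a schedule and $b$ any vector. If $J_1\le b+P^\top F(J_1)$ and $J_2\ge b+P^\top F(J_2)$, then $J_1\le J_2$.

*Proof.* Let $w=(J_1-J_2)_+$. Where $w(y)>0$, the numbers $[F_y(J_1(y),a)-F_y(J_2(y),a)]/w(y)$ form a distribution $\sigma(\cdot|y)$. Elsewhere these differences are nonpositive, and we choose $\sigma$ arbitrarily. Subtracting the hypotheses gives $w\le P_\sigma^\top w$, so $w=0$. ∎

### A.3 Concentration of the counts

**Lemma 2.** Consider a fixed number of episodes, whose policies may depend on the earlier episodes. Fix a state. Let $W_t$ be a sum of adapted terms in $[0,1]$, one for each visit of episode $t$ to that state. Put $D=\sum_t\mathbb E[W_t\mid\text{earlier episodes}]$. For $\theta\in(0,1)$, each of the following fails with probability at most $e^{-L}$:
$$(1-\theta)D\le\sum_tW_t+\frac{\nu L}\theta,\qquad (1-\theta)\sum_tW_t\le D+\frac{\nu L}\theta.$$

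*Proof.* Condition on the earlier episodes and write $W=\sum_sb_s$. Then
$$W^j\le j\sum_sb_s\Big(\sum_{s'\ge s}b_{s'}\Big)^{j-1}.$$
Each inner sum has conditional mean at most $\nu$. Induction on $j$ gives $\mathbb EW^j\le j!\,\nu^{j-1}\mathbb EW$. With $\lambda=\theta/\nu$, it follows that
$$\mathbb Ee^{-\lambda W}\le e^{-\lambda(1-\theta)\mathbb EW},\qquad \mathbb Ee^{\lambda W}\le e^{\lambda\mathbb EW/(1-\theta)}.$$
Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 3.** W.h.p., $md^b(z)\le2N_\wedge$ for all $z\in\mathfrak B$, and every $z\in\mathcal Z$ satisfies:

(a) $\kappa(z)\ge400\nu L$ and $\kappa(z)/2\le\widehat\kappa(z)\le2\kappa(z)$;

(b) each later batch contains at least $8\kappa(z)$ outcomes of $z$;

(c) $q(z)\ge(1-5\varepsilon)\kappa(z)-4k$;

(d) if $q(z)>0$, then $q(z)\le(1-3\varepsilon)\kappa(z)-2k-h$.

*Proof.* Apply Lemma 2 with $\theta=1/4$ to every pair and batch. This gives the claim on $\mathfrak B$.

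If $N(z)\ge N_\wedge$, it gives $md^b(z)\ge\frac34N_\wedge-4\nu L\ge9600\nu L$. Since $1/24\le CT/m\le1/12$, we get $\kappa(z)\ge400\nu L$. For the start pair, $\kappa\ge T\ge400\nu L$ because $\varepsilon\le1/20$. The same inequalities now yield the rest of (a). They also show that each later count is at least $9\kappa(z)-4\nu L$, which proves (b).

Next apply Lemma 2 to batch 1 with $\theta=\varepsilon$, for each of the at most $|\mathcal X||\mathcal A|$ possible values of $\varepsilon$. This gives $(1-\varepsilon)\kappa\le\widehat\kappa+h$ and $(1-\varepsilon)\widehat\kappa\le\kappa+h$. Substituting in the definition of $q$ and using $k\ge2h$ proves (c) and (d). ∎

In particular $\kappa(z)\le n_z\le5\kappa(z)$, so Step 2 has enough outcomes.

### A.4 Safety

The level $\ell$ in the definition of $\Phi$ is at most $j$. Hence, for $z=(y,a)$,
$$\Phi_y(j,a)>j\mu(a|y)\quad\Longrightarrow\quad q(z)>0\ \text{ and }\ \Phi_y(j,a)\le q(z)+k\le\kappa(z), \tag{5}$$
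where the last inequality is Lemma 3(d). If $j\ge\kappa(y)$, no action can satisfy the left side of (5). Since the sum over actions is $j$,
$$\Phi_y(j,a)=j\mu(a|y)\quad\text{for }j\ge\kappa(y). \tag{6}$$
The definition of $\Psi$ gives, whether or not $I(y)>k$,
$$\Psi_y(j,a)=\Phi_y(I(y),a)+(j-I(y))\,\mu(a|y)\quad\text{for }j\ge I(y)-k. \tag{7}$$
Let $I'(y)$ be the number of decisions made at $y$ in Step 4.

**Lemma 4.** W.h.p., neither replay runs out of outcomes, $I\le2\kappa$, and every $z=(y,a)$ with $\widehat\sigma(a|y)>\mu(a|y)$ satisfies
$$\Psi_y(I'(y),a)\le(1-\varepsilon)\kappa(z)-h.$$

*Proof.* Consider either replay, with schedule $F$. Let $I_s$ be the vector of decision counts after $s$ decisions. Let $\xi_s(y)$ be the number of outcomes so far that led to $y$, minus $(P^\top F(I_s))(y)$. This is a martingale. Each decision follows an arrival, so
$$I_s\le Te+\xi_s+P^\top F(I_s), \tag{8}$$
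with equality at the end of the replay.

We propagate the noise along the true baseline. Let $G=(\mathrm{Id}-P_\mu)^{-1}$ and $M_s=G^\top\xi_s$, so that
$$M_s=\xi_s+P_\mu^\top M_s. \tag{9}$$
Let $\tau$ be the first time that $I_s(y)>3\kappa(y)-1$ for some $y$. Up to time $\tau$ we have $I_s\le3\kappa$, and therefore
$$F_y(I_s(y),a)\le4\kappa(y,a). \tag{10}$$
For the rehearsal, this follows from (5). For Step 4, it follows from (5), (7) and the bound $I\le2\kappa$, which we prove first.

*Size of the noise.* Fix $y^*$. Put $g=G(\cdot,y^*)\in[0,\nu]$, with $g(\bot)=0$, and
$$v(y,a)=\mathbb E\big[(g(y')-P_\mu g(y))^2\mid y,a\big].$$
Along a baseline episode, the terms $g(y')-P_\mu g(y)$ are martingale differences. Their sum is the number of decisions at $y^*$ minus its mean. The second-moment bound in the proof of Lemma 2 then gives
$$\sum_z\kappa(z)v(z)\le2\nu\kappa(y^*).$$

Each increment of $M_s(y^*)$ is $g(y')$ minus its conditional mean, so it is at most $\nu$ in absolute value. By (10), the predictable variation up to $\tau$ is at most $\sum_z4\kappa(z)v(z)\le8\nu\kappa(y^*)$.

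Freedman's inequality states that a martingale with increments bounded by $b$ and predictable variation at most $w$ stays within $\sqrt{2wL}+\frac23bL$ of zero, except with probability $2e^{-L}$. With Lemma 3(a), it gives w.h.p.
$$|M_s(y)|\le5\sqrt{\nu L\kappa(y)}\le\kappa(y)/4\quad\text{for all }y\text{ and }s\le\tau. \tag{11}$$

*The rehearsal.* Put $J=\frac32\kappa+M_s\ge\kappa$. By (6), (3) and (9),
$$Te+\xi_s+P^\top\Phi(J)=Te+\tfrac32(\kappa-CTe)+M_s\le J.$$
Lemma 1 and (8) give $I_s\le J\le\frac74\kappa$ for $s\le\tau$. Thus $\tau$ is never reached, and $I\le\frac74\kappa$. Let $\xi$ and $M$ denote the final values in the rehearsal.

*The last replay.* Write $\xi'_s$ and $M'_s$ for its martingales, and put
$$J=I-M+M'_s+\varepsilon\kappa.$$
By (11), $|M|+|M'_s|\le10\sqrt{\nu L\kappa}\le\varepsilon\kappa+k$. Hence
$$I-k\le J\le I+2\varepsilon\kappa+k. \tag{12}$$
So (7) applies at $J$. Using the final equality in (8) for the rehearsal, and then (9) and (3),
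$$\begin{aligned}Te+\xi'_s+P^\top\Psi(J)&=I-\xi+\xi'_s+P_\mu^\top(M'_s-M+\varepsilon\kappa)\\&=J-\varepsilon CTe\ \le\ J.\end{aligned}$$
Lemma 1 gives $I'_s\le J$. By (11), $J\le(\frac74+\frac12+\frac1{20})\kappa$, so again $\tau$ is never reached.

If $\widehat\sigma(a|y)>\mu(a|y)$, then $\Phi_y(I(y),a)>I(y)\mu(a|y)$. By (5), (7), (12) and Lemma 3(d),
$$\Psi_y(I'(y),a)\le q(z)+k+2\varepsilon\kappa(z)+k\le(1-\varepsilon)\kappa(z)-h.$$

*Availability of outcomes.* Let $A_s$ count the outcomes of $z=(y,a)$ consumed so far. The process $\exp\big(A_s-\frac74F_y(I_s(y),a)\big)$ is a supermartingale, since $\exp(1)-1\le\frac74$. By (10), w.h.p. $A_s\le7\kappa(z)+L\le8\kappa(z)$ throughout. Lemma 3(b) concludes. ∎

**Proof of Theorem 1.** Fix $z=(y,a)$ with $\widehat\sigma(a|y)>\mu(a|y)$. Let $W_t$ be the sum, over the decisions of episode $t$ of Step 4 at $y$, of the probabilities given to $a$. Its conditional mean is $d^{\pi_t}(z)$, and $\sum_tW_t=\Psi_y(I'(y),a)$. Lemma 2 with $\theta=\varepsilon$ and Lemma 4 give, w.h.p.,
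$$(1-\varepsilon)\,Td^{\widehat\pi}(z)\le\Psi_y(I'(y),a)+h\le(1-\varepsilon)\kappa(z).$$
Thus $d^{\widehat\pi}(z)\le Cd^b(z)$. Every other pair, bootstrapped or not, is played at each visit with at most its baseline probability. Proposition 1 applies. ∎

### A.5 Near-optimality

A *subflow* is a function $f\ge0$ on $\mathcal Z$ such that $f(y)\le Te(y)+\sum_zf(z)P(y|z)$ for all $y$. Its value is $\sum_zf(z)r(z)$, which is at most $T$. We use two optimal values:

- $v^*$ is the largest value of a subflow with $f\le\kappa$;
- $\mathrm{Val}(\sigma,w)$ is the largest value of a subflow with $f(y,a)=f(y)\sigma(a|y)$ and $f(y)\le w(y)$.

It is convenient to generate a replay from independent *cards*. Card $(y,j)$ holds an action drawn from the $j$-th distribution of the schedule at $y$, together with an outcome of that action. The replay turns the cards of each state in order. This does not change its law.

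**Lemma 5.** Let $k'\in\{0,k\}$. Suppose that a schedule uses the rule $\sigma$ for decisions $k'+1,\dots,k'+\lfloor w(y)\rfloor$ at each $y$. Then w.h.p. its replay collects total reward at least $\mathrm{Val}(\sigma,w)-O(\varepsilon T)$.

*Proof.* Start $T$ walkers at $x_0$. A *partial run* repeatedly picks a walker, turns the next card at its state, and moves it accordingly.

A partial run turns only cards that the full replay turns. Otherwise, consider the first exception, which is card $j+1$ at a state where the full replay turns exactly $j$ cards. All cards turned before it belong to the full replay. They bring at most $j$ arrivals to that state, counting the initial walkers, so no walker is there to turn card $j+1$. Rewards are nonnegative, so it suffices to construct one good partial run.

Let $f$ attain $\mathrm{Val}(\sigma,w)$. Consider $T$ independent ideal walkers that follow $\sigma$. Each quits at the start with probability $\varepsilon$. On arriving at $y$, it continues with probability
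$$\frac{f(y)}{Te(y)+\sum_zf(z)P(y|z)},$$
where $0/0=0$. Their expected numbers of decisions are $(1-\varepsilon)f$, since this vector solves their flow equations and the solution is unique.

By Hoeffding's inequality and $\sqrt{TL}\le\varepsilon T$, w.h.p. they collect at least $(1-\varepsilon)\mathrm{Val}(\sigma,w)-\varepsilon T$. By Lemma 2, w.h.p. they make at most $w(y)+2h$ decisions at each $y$.

Now process these walkers in order.

- The first $k'$ attempts to decide at $y$ turn independently drawn cards, and the walkers concerned are abandoned.
- The next $\lfloor w(y)\rfloor$ attempts use the walker's ideal move as the card.
- At any later attempt, the walker is abandoned.

Each turned card has the correct law given the moves revealed so far. Drawing the unturned cards independently therefore couples this partial run with the replay.

At most $k'+2h+1\le2k$ walkers are abandoned per state, and each loses at most 1. The total loss is at most $2kK=O(\varepsilon T)$. ∎

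Let $R_3$ and $R_4$ be the total rewards of the replays in Steps 3 and 4.

**Lemma 6.** W.h.p.,

(a) $\widehat v\ge v^*-O(\varepsilon T)$;

(b) $\mathrm{Val}(\sigma_0,p)\ge\widehat v-O(\varepsilon T)$;

(c) $\mathrm{Val}(\widehat\sigma,u)\ge R_3-O(\varepsilon T)$.

*Proof.* We first set up three tools.

*Duality.* Let $\overline V(x)\le1$ be the essential supremum, over all policies, of the reward remaining from $x$. Almost surely, each outcome of a decision at $y$ satisfies $R+\overline V(y')\le\overline V(y)$.

Let $\mathcal V=\{V:0\le V\le\overline V\}$, with $V(\bot)=0$. For $V\in\mathcal V$, put $U=R+V(y')\in[0,1]$. Let $Q(z)$ and $\widehat Q(z)$ be the true and empirical means of $U$ at $z$. Linear programming duality gives
$$\widehat v=\min_{V\in\mathcal V}\Big\{TV(x_0)+\sum_{(y,a)}q(y,a)\big(\widehat Q(y,a)-V(y)\big)_+\Big\}, \tag{13}$$
$$\mathrm{Val}(\sigma,w)=\min_{V\in\mathcal V}\Big\{TV(x_0)+\sum_yw(y)\Big(\sum_a\sigma(a|y)Q(y,a)-V(y)\Big)_+\Big\}. \tag{14}$$
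The duals range over all $V\ge0$, but replacing $V$ by $\min(V,\overline V)$ increases no term.

*Telescoping.* Let $\varphi(v)=\varepsilon^{-1}\log(1+\varepsilon v)$. It is concave, with slope between $1/(1+\varepsilon)$ and 1 on $[0,1]$. In particular $\varphi(U)\ge\varphi(V(y'))+R/(1+\varepsilon)$.

Consider weighted outcomes $i$, leaving states $y_i$, such that the weight leaving each $y$ is at most $Te(y)$ plus the weight entering it. Summing the last inequality gives
$$\frac1{1+\varepsilon}\sum_iw_iR_i\le TV(x_0)+\sum_iw_i\big[\varphi(U_i)-\varphi(V(y_i))\big]. \tag{15}$$
The same holds, with expectations, for a subflow.

*Concentration.* Fix $V$, independent outcomes and weights $w_i\in[0,1]$. By Jensen's inequality, $\big((1+\varepsilon U_i)/(1+\varepsilon\mathbb EU_i)\big)^{w_i}$ has mean at most 1. Hence, with probability at least $1-e^{-\Lambda}$,
$$\sum_iw_i\big[\varphi(U_i)-\varphi(\mathbb EU_i)\big]\le\Lambda/\varepsilon. \tag{16}$$

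For the other direction, put $X_i=\varepsilon(U_i-V(y_i))/(1+\varepsilon V(y_i))$. Then $|X_i|\le1/20$ and $\log(1+X_i)=\varepsilon[\varphi(U_i)-\varphi(V(y_i))]$. On this range,
$$e^{-x/2}\le1-\frac x2+\frac{x^2}6,\qquad \log(1+x)\le x-\frac{x^2}3.$$
So $\exp\big(\frac12[\mathbb E\log(1+X_i)-X_i]\big)$ has mean at most 1, as does its $w_i$-th power. With probability at least $1-e^{-\Lambda}$,
$$\sum_iw_i\big[\mathbb E\varphi(U_i)-\varphi(V(y_i))\big]\le\sum_iw_i\frac{U_i-V(y_i)}{1+\varepsilon V(y_i)}+\frac{2\Lambda}\varepsilon. \tag{17}$$

We need (16) and (17) uniformly over $V\in\mathcal V$ and two families of weights:

- on the outcomes of Step 2, weights that are constant on each pair;
- on the cards of Step 3, indicators of $k<j\le J(y)$, for integer vectors $J\le2\kappa$.

At most $5\sum_z\kappa(z)\le5Kn^2$ terms are involved, since $\kappa(z)\le n\nu$ and $\nu\le T\le n$. Each term is $O(1)$-Lipschitz in $V$ and in its weight. A net of mesh $1/(5Kn^2)$ has $e^{O(KL)}$ points and causes an error of $O(1)$. There are also $e^{O(KL)}$ vectors $J$. Taking $\Lambda=O(KL)$, both inequalities hold uniformly w.h.p., with error terms $O(KL/\varepsilon)=O(\varepsilon T)$.

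*Part (a).* Let $f$ attain $v^*$. Apply (15) to $f$, and then (17) with weights $f(z)/n_z\le1$. For every $V\in\mathcal V$,
$$\frac{v^*}{1+\varepsilon}\le TV(x_0)+\sum_{(y,a)}f(y,a)\big(\widehat Q(y,a)-V(y)\big)_++O(\varepsilon T).$$
Lemma 3(c) gives $(1-5\varepsilon)f\le q+4k$, and the positive parts are at most 1. Multiply by $1-5\varepsilon$, minimize over $V$, and use (13).

*Part (b).* Give each outcome of $z$ in Step 2 the weight $p(z)/n_z\le1$. By (2), inequality (15) applies. With (16),
$$\frac{\widehat v}{1+\varepsilon}\le TV(x_0)+\sum_{(y,a)}p(y,a)\big[\varphi(Q(y,a))-\varphi(V(y))\big]+O(\varepsilon T).$$
By concavity and $\varphi'\le1$, the sum over $a$ at $y$ is at most $p(y)\big(\sum_a\sigma_0(a|y)Q(y,a)-V(y)\big)_+$. Minimize over $V$ and use (14).

*Part (c).* Apply (15) with weight 1 to every card turned in the rehearsal. The first $k$ cards of the states contribute at most $Kk$ to the right side. Apply (16) to the others, which is allowed because $I\le2\kappa$. There are $u(y)$ of them at $y$, and their action distributions average to $\widehat\sigma(\cdot|y)$. Conclude by concavity and (14), as in part (b). ∎

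**Proof of Theorem 2.** Episode $t$ of Step 4 has reward in $[0,1]$, with conditional mean $\rho(\pi_t)$. By the Azuma–Hoeffding inequality, w.h.p. $T\rho(\widehat\pi)\ge R_4-\varepsilon T$. Together with Lemmas 5 and 6, this shows that each term of the list
$$T\rho(\widehat\pi),\quad R_4,\quad \mathrm{Val}(\widehat\sigma,u),\quad R_3,\quad \mathrm{Val}(\sigma_0,p),\quad \widehat v,\quad v^*$$
is at least the next one minus $O(\varepsilon T)$. Therefore
$$\rho(\widehat\pi)\ge v^*/T-O(\varepsilon),\qquad \varepsilon=O\big(\sqrt{\nu CKL/n}\big).$$

If $\pi\in\Pi_b$ is $C$-dominated, the restriction of $Td^\pi$ to $\mathcal Z$ is a subflow below $\kappa$, with value $T\rho(\pi)$. This proves (a).

For (b), let $\pi$ be any $C$-dominated policy, and put $\beta(x)=\sum_{a:(x,a)\in\mathfrak B}\pi_b(a|x)$. Define a walker as follows.

- At $x$, with probability $\beta(x)$, it takes a bootstrapped action in the baseline's proportions. It then follows the baseline and quits just before the next decision.
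- Otherwise it draws an action from $\pi$. It plays that action if the pair is in $\mathcal Z$, and quits if not.

The outcomes of its decisions have the correct law, so $T$ times its expected decision counts is a subflow $f$. All its decisions belong to an interrupted trajectory of $\pi$, so $f\le Td^\pi\le\kappa$. By Lemma 3, the probability of an interruption is at most
$$\sum_xd^\pi(x)\beta(x)+\sum_{z\in\mathfrak B}d^\pi(z)\le2C\sum_{z\in\mathfrak B}d^b(z)\le\frac{4C|\mathfrak B|N_\wedge}m.$$
An interruption loses at most 1. Hence $v^*/T\ge\rho_C-O(\nu C|\mathcal X||\mathcal A|L/n)$. The loss is also at most 1, so it is bounded by the square root of this error term. ∎

### A.6 Proofs for Section 3

**Proof of Theorem 3.** We use Assouad's method. From $x_0$, the process moves to a uniform state $i\in\{1,\dots,S\}$, where one action ends the episode.

For each $j\le B$, the two actions $(j,\pm)$ have baseline probability $1/(CB)$ each. Their rewards are Bernoulli with means $\frac12\pm\theta_{ij}\Delta$, where $\theta_{ij}\in\{-1,1\}$ and
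$$\Delta=\min\Big\{\tfrac14,\ \tfrac1{10}\sqrt{CSB/n}\Big\}.$$
The last action has the remaining baseline probability and reward 0. The uniform policy on the $B$ good actions is $C$-dominated, so $\rho_C=\frac12+\Delta$.

Put $D_{ij}=\widehat\pi((j,+)|i)-\widehat\pi((j,-)|i)$. Then
$$\rho(\widehat\pi)\le\frac12+\frac\Delta S\sum_{i,j}\theta_{ij}D_{ij}\le\frac12+\Delta.$$
Let $\mathcal E$ be the event that $|D_{ij}|\le1/B$ for all $i,j$. Domination implies $\mathcal E$, and $\mathcal E$ always holds if $B=1$.

Flipping one $\theta_{ij}$ changes the law of the data by a KL divergence of at most $\frac{2n}{CSB}\cdot22\Delta^2\le\frac12$. By Pinsker's inequality, the total variation is at most $1/2$. For uniformly drawn $\theta$, it follows that $\mathbb E[\theta_{ij}D_{ij}\mathbf 1_{\mathcal E}]\le1/(2B)$. Hence
$$\mathbb E\rho(\widehat\pi)\le\tfrac12+\Delta\big(\tfrac12+\tfrac14\big).$$
The average regret is at least $\Delta/4$, which proves the claim. ∎

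**Proof of Proposition 2.** For (a), redirect each pair $z$ to its own spare state $x_z$ with probability $\eta$ and reward 0. Denote the new occupancies by $d_\eta$. For each policy $\pi$, we have $d_\eta^\pi(x_z)=\eta\,d_\eta^\pi(z)$, and $d_\eta^\pi(z)\to d^\pi(z)$ as $\eta\to0$ by monotone convergence.

A policy that violates (1) in $M$ therefore violates a state constraint for all small $\eta$. The law of the dataset converges in total variation to its law in $M$. By Fatou's lemma, the probability of such an output in $M$ is at most $\delta$.

For (b), redirect only $z$, to $x$. Then $d_\eta^\pi(x,a)/\eta\to d^\pi(z)\bar\pi(a)$ and $d_\eta^b(x,a)/\eta\to d^b(z)\pi_b(a|x)$. The same argument applies. ∎

**Proof of Proposition 3.** Take a chain of $H$ states in which both actions move forward. One pays $1/H$ and the other pays 0. The baseline is uniform. Always taking the paying action is 2-dominated and improves the return by $1/2$.

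Under the baseline, the return is sub-Gaussian with variance proxy $1/(4H)$. A trajectory law with density at most $C$ has KL divergence at most $\log C$ from that of the baseline. By the Donsker–Varadhan inequality, its improvement is at most
$$\inf_{\lambda>0}\Big\{\frac{\log C}\lambda+\frac\lambda{8H}\Big\}=\sqrt{\frac{\log C}{2H}}.\qquad∎$$
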